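\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Quadratic forms of a random orthogonal matrix]{\bf Total variation approximation of all $n$ quadratic forms in the columns of a random orthogonal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $\gamma_1,\dots,\gamma_n$ be the columns of a Haar orthogonal matrix, and let $A$ be a deterministic symmetric matrix normalized by $\tr A=0$ and $\tr A^2=1$. We determine the joint law of all $n$ forms $\gamma_i\T A\gamma_i$ asymptotically in total variation, uniformly in $A$. It is the law of $n$ independent copies of one form conditioned on their sum, reweighted by a Gaussian function of explicit linear statistics. The laws with and without this weight are always mutually contiguous, and their distance tends to zero if and only if $\tr A^4-(\tr A^3)^2\to0$. The standardized forms approach the standard Gaussian law on the hyperplane of sum zero if and only if $|\tr A^3|+\tr A^4=o(n^{-1/2})$. For every $A$, the first $q$ forms are asymptotically independent if and only if $q=o(n)$.
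\end{abstract}
\maketitle

\section{Introduction}

Let $\Gamma_n=(\gamma_1,\dots,\gamma_n)$ be Haar distributed on the orthogonal group. A $p\times q$ block of $\sqrt n\,\Gamma_n$ is close in total variation to a Gaussian matrix exactly when $pq=o(n)$. After the work of Diaconis and Freedman \cite{DF}, Diaconis, Eaton and Lauritzen \cite{DEL} and Jiang \cite{J}, this was proved by Jiang and Ma \cite{JM}, and the sufficiency also by Stewart \cite{St}. Chen, Ma, Xie and Yao \cite{CMXY} found the same threshold for the Fisher information.

This condition excludes $q=n$, the case of interest for eigenvectors. The $\gamma_i$ are distributed as the eigenvectors of the Gaussian orthogonal ensemble, and an observable $A$ reads one number $\gamma_i\T A\gamma_i$ from each of them. These numbers are also the diagonal of a uniformly random symmetric matrix with the spectrum of $A$. As recalled in \cite{CMXY}, Erd\H os and McKenna \cite{EM} showed that their extremes can still be computed from independent Gaussian vectors if $A$ has rank at most $n^{1/2-\delta}$. For $A$ of large stable rank, E.~and M.~Meckes \cite{MM} gave Wasserstein bounds which cover up to $o(\sqrt n)$ of the forms, and they studied the empirical distribution of the whole diagonal. Central limit theorems for a single form are known even for Wigner matrices \cite{BL,CES}. To our knowledge, the joint law of all $n$ forms has not been determined asymptotically. We do this here, in total variation and for every $A$.

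Let $\mathcal H$ be the space of traceless symmetric $n\times n$ matrices, with $\ip BC=\tr BC$ and norm $|\cdot|$. Any nonscalar $A$ may be shifted and rescaled, so we always assume that $A\in\mathcal H$ and $|A|=1$. For $x$ uniform on $S^{n-1}$, put
$$h(x)=\kappa_n(xx\T-I/n),\qquad h_B=\ip Bh,\qquad \kappa_n=\sqrt{n(n+2)/2}.$$
Then $\E h_Bh_C=\ip BC$ on $\mathcal H$. Let $\xi=h_A(x)$ have law $\mu$ and density $f$, and set
$$\xi_i=h_A(\gamma_i)=\kappa_n\gamma_i\T A\gamma_i,\qquad P_n=\mathcal L(\xi_1,\dots,\xi_n).$$
Since $\sum_i\xi_i=0$, we compare $P_n$ with $Q_n$, the measure $\mu^{\otimes n}$ conditioned on sum zero. The first $n-1$ coordinates of $Q_n$ have density $f(t_1)\cdots f(t_{n-1})f(-\sum_{i<n} t_i)/f^{*n}(0)$, which is well defined for large $n$ by Lemma \ref{lclt}.

The correction to $Q_n$ comes from the regression of $h$ on $\xi$. Define
$$m(t)=\E[h(x)\mid \xi=t]\in\mathcal H,\qquad \Theta=\E[m(\xi)\otimes m(\xi)].$$
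The operator $\Theta$ satisfies $0\le\Theta\le I$ and $\Theta A=A$. Let $B_1=A,B_2,\dots$ be an orthonormal eigenbasis with eigenvalues $1=\theta_1\ge\theta_2\ge\cdots$, and let $m_j=\ip{B_j}m$. Thus $m_1(t)=t$ and $\mu(m_jm_l)=\theta_j\delta_{jl}$. Set
$$L_J(t_1,\dots,t_n)=\prod_{j=2}^J\frac1{\sqrt{1-\theta_j}}\exp\Big(-\frac{(\sum_{i=1}^n m_j(t_i))^2}{2n(1-\theta_j)}\Big).$$
For a signed measure $\nu$, we write $\tv\nu$ for the total mass of $|\nu|$.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that, for all large $n$ and all $A$,
\begin{equation}\label{theta}
\theta_2\le1-c,\qquad \theta_j\le C j^{-1}\log^2(j+1).
\end{equation}
Moreover,
$$\lim_{J\to\infty}\ \limsup_{n\to\infty}\ \sup_{A}\ \tv{P_n-L_JQ_n}=0 .$$
\end{thm}

The weight $L_J$ is what a Gaussian computation gives if independent unit vectors $x_i$ are conditioned on $\sum_i x_ix_i\T=I$. The theorem justifies this computation, although the number of constraints is of order $n^2$ and there are only $n$ vectors. It leads to exact criteria for the simpler approximations.

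\begin{thm}\label{cor}
Let $A=A_n$ be any sequence normalized as above.
\begin{enumerate}
\item[(i)] $P_n$ and $Q_n$ are mutually contiguous: $P_n(E_n)\to0$ if and only if $Q_n(E_n)\to0$.
\item[(ii)] $\tv{P_n-Q_n}\to0$ if and only if $\tr A^4-(\tr A^3)^2\to0$.
\item[(iii)] Let $G_n$ be the standard Gaussian law on $\{t\in\R^n:\sum t_i=0\}$. Then $\tv{P_n-G_n}\to0$ if and only if $|\tr A^3|+\tr A^4=o(n^{-1/2})$.
\item[(iv)] $\tv{\mathcal L(\xi_1,\dots,\xi_q)-\mu^{\otimes q}}\to0$ if and only if $q=o(n)$.
\end{enumerate}
\end{thm}

The proofs in \cite{JM,CMXY} start from the density of a block, which is not available when $q=n$. We prove Theorem \ref{main} in four steps.
\begin{enumerate}
\item[({\bf 1}).] We expand the law of $\xi$ on a random subspace. Combining the Radon transform with hypercontractivity for this purpose is an idea of Klartag and Regev \cite{KR}.
\item[({\bf 2}).] We predict each form from the preceding ones by a cavity argument (compare \cite{MPV}). This gives the density of all but a large fixed number of forms.
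\item[({\bf 3}).] We show that the remaining forms depend on the others, asymptotically, only through their sum.
\item[({\bf 4}).] A local limit theorem joins the two parts.
\end{enumerate}

\section{Proof of Theorem \ref{main}}

Throughout, $n$ is large. The constants $c,C$ are absolute unless a subscript indicates otherwise. We write $\|\cdot\|_p$ for $L^p$ norms of random variables and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

\subsection{The law of $\xi$ on a random subspace}

A \emph{random $d$-space} is a uniformly distributed subspace $V\subset\R^n$ of dimension $d$, where $d=n$ is allowed. Let $\E_V$ be the average over its unit sphere, and put $Y_V=\E_Vh$.

A spherical harmonic $g$ of degree $l$ satisfies $\|g\|_p\le(p-1)^{l/2}\|g\|_2$ for $p\ge2$ \cite{Be}. This gives the first of the bounds
\begin{equation}\label{mom}
\|h_B\|_p\le p|B|,\qquad \|\ip B{Y_V}\|_p\le Cp|B|/\sqrt d\qquad(B\in\mathcal H).
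\end{equation}
For the second, let $V$ be the span of an $n\times d$ Gaussian matrix $G$. Then $\ip B{Y_V}=\frac{\kappa_n}{nd}\E[\tr G\T BG\mid V]$, and Gaussian hypercontractivity applies.

We also use the Funk--Hecke formula. If $(x,x')$ is a rotation invariant pair of unit vectors and $g=\sum g_l$ is the harmonic expansion of $g$, then
$$\E g(x)g(x')=\sum_l\|g_l\|_2^2\,\E\,\mathsf G_l(\ip x{x'}).$$
Here $\mathsf G_l$ is odd for odd $l$, and $\mathsf G_{2l}(t)={}_2F_1(-l,l+\frac n2-1;\frac{n-1}2;1-t^2)$. As $|\mathsf G_l(0)|\le1/(n-1)$ for $l\ge1$, every centered $g$ satisfies (compare \cite{GLTZ})
\begin{equation}\label{var}
|\E g(\gamma_1)g(\gamma_2)|\le\frac{\|g\|_2^2}{n-1},\qquad \E\Big(\sum_{i\in S}g(\gamma_i)\Big)^2\le2|S|\,\|g\|_2^2 .
\end{equation}
If $x,x'$ are independent uniform unit vectors in a random $d$-space, then $1-\ip x{x'}^2$ has the law ${\rm Beta}(\frac{d-1}2,\frac12)$. Saalsch\"utz's summation formula therefore gives, for every $g\in L^2$,
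\begin{equation}\label{radon}
\E(\E_Vg)^2=\sum_{l\ge0}\lambda_l\|g_{2l}\|_2^2,\qquad
\lambda_l=\frac{(\frac12)_l(\frac{n-d}2)_l}{(\frac d2)_l(\frac{n-1}2)_l}\le C_ld^{-l}.
\end{equation}
The sequence $\lambda_l$ is nonincreasing.

For $\psi\in L^2(S^{n-1})$, define a signed measure on $\R$ by $\nu_{V,\psi}(E)=\E_V[\psi{\bf 1}_{\xi\in E}]$. Divide $\R$ into $K\ge2$ intervals of $\mu$-mass $1/K$, called \emph{cells}. Let $I(t)$ be the cell containing $t$, and put
$$D_{V,\psi}(t)=K\nu_{V,\psi}(I(t)).$$

\begin{lem}\label{reg}
Let $V$ be a random $d$-space with $d\ge2$. Let $\psi=1$, or $\psi=h_B$ with $|B|=1$. Almost surely, $\nu=\nu_{V,\psi}$ is absolutely continuous with respect to Lebesgue measure and to $\mu$. Moreover,
$$\E\tv{\nu-\nu(\cdot+s)}\le C|s|^c,\qquad \E\tv{\nu-D_{V,\psi}\,\mu}\le CK^{-c}.$$
\end{lem}

\begin{proof}
The sphere of $V$ is a mixture of great circles, so for the first bound we may take $V={\rm span}(\gamma_1,\gamma_2)$. On this circle,
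\begin{equation}\label{circle}
h_B(\gamma_1\cos t+\gamma_2\sin t)={\rm const}+\ip{u_B}{(\cos2t,\sin2t)},
\end{equation}
where $u_B=\big(\frac12(h_B(\gamma_1)-h_B(\gamma_2)),\ \kappa_n\gamma_1\T B\gamma_2\big)$. After a translation and a division by $|u_A|$, the measure $\nu$ has density $(\beta_0+\beta_1v)/(\pi\sqrt{1-v^2})$ on $(-1,1)$, with $\E(\beta_0^2+\beta_1^2)\le2$. Hence
$$\E\tv{\nu-\nu(\cdot+s)}\le C\big(\E\min(1,|s|/|u_A|)\big)^{1/2}.$$
Given $\gamma_1$, the second coordinate of $u_A$ is $\kappa_n|A\gamma_1-(\gamma_1\T A\gamma_1)\gamma_1|$ times one coordinate of a uniform point of $S^{n-2}$. Write $\gamma_1=g/|g|$ with $g$ Gaussian. Then
$$|A\gamma_1-(\gamma_1\T A\gamma_1)\gamma_1|^2=\big(|g|^2|Ag|^2-(g\T Ag)^2\big)/|g|^4.$$
The numerator is a quartic polynomial with mean $n$. By the Carbery--Wright inequality \cite{CW}, it is below $sn$ with probability at most $Cs^{1/4}$. It follows that $\PP(|u_A|\le s)\le Cs^c$. This proves the first bound and the existence of a Lebesgue density. Since $\E\nu_{V,1}=\mu$, we also have $|\nu|(f=0)=0$ almost surely.

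For the second bound, put $s=K^{-1/4}$ and call a cell short if its length is at most $s$. At most $2s^{-2}+2$ other cells meet $[-1/s,1/s]$. By Chebyshev's inequality, the cells which are not short have total mass at most $CK^{-1/2}$. They contribute at most $CK^{-1/4}$.

Let $\bar\nu$ be obtained from $\nu$ by spreading its mass uniformly over each short cell. Convolution with the uniform law on $[0,s]$ moves $\nu$ by at most $Cs^c$ in mean. It produces a density whose derivative has mean $L^1$ norm at most $Cs^{c-1}$. Hence $\E\tv{\nu-\bar\nu}\le Cs^c$, and in particular $\tv{\mu-\bar\mu}\le Cs^c$. On short cells, $\bar\nu=D_{V,\psi}\bar\mu$. With $\epsilon(t)=K|\mu-\bar\mu|(I(t))\le2$, we conclude from
\[\E\tv{D_{V,\psi}(\bar\mu-\mu)}\le\E[|\psi|\epsilon(\xi)]\le(2\tv{\mu-\bar\mu})^{1/2}.\qedhere\]
\end{proof}

Write $\E[\,\cdot\mid I(t)]$ for conditioning on $\xi\in I(t)$. Let $m^K(t)=\E[h\mid I(t)]$, and let $\Theta_K$ be its covariance operator.

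\begin{lem}\label{spec}
There is an absolute constant $c_0>0$ such that
\begin{equation}\label{thK}
0\le\Theta-\Theta_K\le CK^{-c_0}I,\qquad \tr\Theta_K\le C\log^2K.
\end{equation}
Furthermore, \eqref{theta} holds.
\end{lem}

\begin{proof}
For $|B|=1$, Lemma \ref{reg} with $V=\R^n$ bounds $\ip B{m-m^K}$ by $CK^{-c}$ in $L^1(\mu)$. This function is bounded in $L^4(\mu)$ by \eqref{mom}, so interpolation gives the first part of \eqref{thK}. Next, $|\ip B{m^K(t)}|\le K^{1/p}\|h_B\|_p$. Taking $p=2+\log K$ yields $|m^K|\le C\log K$, which gives the second part. Hence $\theta_j\le Cj^{-1}\log^2K+CK^{-c_0}$, and we choose $K=\lceil(j+1)^{1/c_0}\rceil$.

To bound $\theta_2$, let $B\in\mathcal H$ be a unit vector orthogonal to $A$, and put $\delta=\det(u_A,u_B)$. Conditioning also on the circle in \eqref{circle}, we get
$$1-\ip B{\Theta B}=\E\operatorname{Var}(h_B\mid\xi)\ge\E\frac{\delta^2}{2|u_A|^2}\ge\frac{(\E|\delta|)^2}4 .$$
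Since $\E\delta^4\le C$, it suffices to show that $\E\delta^2\ge c$. By the polar decomposition, a pair of independent standard Gaussian vectors is $(g,\tilde g)=\sqrt n(\gamma_1,\gamma_2)S$, where $S\to I_2$ in every $L^p$. So, up to a uniform $o(1)$ in $L^2$,
$$4\delta=(g\T Ag-\tilde g\T A\tilde g)\,g\T B\tilde g-(g\T Bg-\tilde g\T B\tilde g)\,g\T A\tilde g .$$
Put $M_{ijkl}=A_{ij}B_{kl}-B_{ij}A_{kl}$. The Hermite component of the right side of degree three in $g$ and one in $\tilde g$ has second moment
$$2\sum M_{ijkl}^2+4\sum M_{ijkl}M_{ikjl}=4+0.$$
Thus $\E\delta^2\ge\frac14-o(1)$.
\end{proof}

Decrease $c_0$ so that it is also an admissible exponent in Lemma \ref{reg}, and fix an integer $b\ge8/c_0$. From now on the number of cells is tied to the dimension $d\ge2$ by $K=d^{\,b}$. The notation $X\lesssim Y$ means $X\le C(\log 2d)^CY$.

\begin{lem}\label{exp}
Let $V$ be a random space of dimension $d$, $d+1$ or $d+2$, and let $\|\psi\|_2\le1$. Then
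$$D_{V,\psi}(t)=\E[\psi\mid I(t)]+\ell_{V,\psi}(t)+R_{V,\psi}(t),\qquad \ell_{V,\psi}(t)=\ip{\E[\psi h\mid I(t)]}{Y_V},$$
where $\E\|\ell_{V,\psi}\|_\mu^2\lesssim d^{-1}$ and $\E\|R_{V,\psi}\|_\mu^2\lesssim d^{-2}$.
\end{lem}

\begin{proof}
The three terms come from the harmonics of $g^I=\psi{\bf 1}_{\xi\in I}$ of degree $0$, of degree $2$, and of higher even degree. By \eqref{radon}, degree $2l$ contributes $\lambda_lW_l$ to the mean square norm, where $W_l=K\sum_I\|g^I_{2l}\|_2^2$. Clearly $\sum_lW_l\le K$. The dual form of hypercontractivity and H\"older's inequality give
$$\|g^I_{2l}\|_2\le p^l\|g^I\|_{p/(p-1)}\le p^lK^{1/p-1/2}\|g^I\|_2 .$$
With $p=2+\log K$ we get $W_l\le e^2(2+\log K)^{2l}$. Use this for $l\le b+1$. The remaining terms add up to at most $\lambda_{b+2}K\le Cd^{-2}$.
\end{proof}

\subsection{The density of all but finitely many forms}

Let $0\le k\le n-2$ and $d=n-k$. Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, and let $V$ be the orthogonal complement of $\gamma_1,\dots,\gamma_k$. Since $\sum_{i\le n}h(\gamma_i)=0$,
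\begin{equation}\label{frame}
d\,Y_V=-\sum_{i\le k}h(\gamma_i).
\end{equation}
Put $\bar Y=\E[Y_V\mid\mathcal F_k]$. Given $\gamma_1,\dots,\gamma_k$, the law of $\xi_{k+1}$ is $\nu_{V,1}$. By Lemmas \ref{reg} and \ref{exp}, its $\mu$-density $p_k$ given $\mathcal F_k$ satisfies
\begin{equation}\label{pk}
p_k=1+\ip{m^K}{\bar Y}+e_k+e_k',\qquad \E\|e_k\|_\mu^2\lesssim d^{-2},\quad\E\,\mu(|e_k'|)\le Cd^{-8}.
\end{equation}
The next lemma identifies $\bar Y$. Set
$$T(k)=\sum_{i\le k}m(\xi_i),\qquad T_j(k)=\ip{B_j}{T(k)},\qquad y=-(nI-k\Theta)^{-1}T(k).$$

\begin{lem}\label{cav}
For every $B\in\mathcal H$ with $|B|=1$, we have $\E|\ip B{\bar Y-y}|\lesssim d^{-3/4}$.
\end{lem}

\begin{proof}
We may assume $k\ge1$. Take $\psi=h_B-\ip B{m^K(\xi)}$, so that
$$\E[\psi\mid I(t)]=0,\qquad \E[\psi h]=(I-\Theta_K)B.$$
Write $\ell_V=\ell_{V,\psi}$, $V_i=V\oplus\R\gamma_i$ and, if $k\ge2$, $W=V_1\oplus\R\gamma_2$. As in Lemma \ref{spec}, $|\E[\psi h\mid I(t)]|\le C\log^2K$. Also $Y_{V_i}-Y_V=(h(\gamma_i)-Y_V)/(d+1)$. We apply \eqref{mom} with $p=4+\log K$ to each of the $K$ cells and obtain
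\begin{equation}\label{sup}
\big\|\max_t|\ell_V|\big\|_4\lesssim d^{-1/2},\qquad
\big\|\max_t(|\ell_{V_i}-\ell_V|+|\ell_W-\ell_V|)\big\|_4\lesssim d^{-1}.
\end{equation}

Given $(\gamma_j)_{j\le k,j\ne i}$, the vector $\gamma_i$ is uniform on the sphere of $V_i$. Hence
$$\E\big|\E[\psi(\gamma_i)\mid \xi_i,(\gamma_j)_{j\le k,j\ne i}]-\ell_{V_i}(\xi_i)\big|=\E\tv{\nu_{V_i,\psi}-\ell_{V_i}\nu_{V_i,1}}.$$
The functions $\ip B{m^K}$ and $\ell_{V_i}$ are constant on cells. By Lemma \ref{reg} and \eqref{sup}, replacing the two measures by $D_{V_i,\psi}\mu$ and $D_{V_i,1}\mu$ costs $\lesssim d^{-4}$. By Lemma \ref{exp}, what remains is at most
$$\E\|R_{V_i,\psi}\|_\mu+\E\big(\|\ell_{V_i}\|_\mu\|D_{V_i,1}-1\|_\mu\big)\lesssim d^{-1}.$$
Conditioning on $\mathcal F_k$ and using \eqref{sup} again, we find
\begin{equation}\label{one}
\E\big|\E[\psi(\gamma_i)-\ell_V(\xi_i)\mid\mathcal F_k]\big|\lesssim d^{-1}.
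\end{equation}

We now average over $i$. Put $F_V=\ell_V-\mu(\ell_V)$. By \eqref{sup}, replacing $V$ by $W$ in $\E F_V(\xi_1)F_V(\xi_2)$ costs $\lesssim d^{-3/2}$. Given $W$, the pair $(\gamma_1,\gamma_2)$ is a uniform orthonormal pair in $W$, and $\E_WF_W(\xi)=\mu(F_W(D_{W,1}-1))$. So \eqref{var}, applied inside $W$, gives
$$\big|\E[F_W(\xi_1)F_W(\xi_2)\mid W]\big|\le\max_tF_W^2\cdot\big(\|D_{W,1}-1\|_\mu+d^{-1}\big).$$
The right side has mean $\lesssim d^{-3/2}$. By exchangeability,
\begin{equation}\label{lln}
\E\Big|\sum_{i\le k}\ell_V(\xi_i)-k\mu(\ell_V)\Big|\lesssim kd^{-3/4}+\sqrt{k/d}\le2nd^{-3/4}.
\end{equation}

We have $\mu(\ell_V)=\ip B{(I-\Theta_K)Y_V}$, and by \eqref{frame}
$$\sum_{i\le k}\psi(\gamma_i)=-d\ip B{Y_V}-\sum_{i\le k}\ip B{m^K(\xi_i)}.$$
Insert these identities in \eqref{one} and \eqref{lln}. By \eqref{thK}, replacing $\Theta_K,m^K$ by $\Theta,m$ costs at most $Ckd^{-4}$. Therefore
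$$\E|\ip B{(nI-k\Theta)(\bar Y-y)}|\lesssim nd^{-3/4}\qquad\text{for all }|B|=1.$$
On $A^\perp$, the inverse of $nI-k\Theta$ has norm at most $C/n$ by \eqref{theta}. In the remaining direction there is no error, since $\ip A{\bar Y}=-T_1(k)/d=\ip Ay$.
\end{proof}

Let $F_q=\prod_{k<q}p_k(\xi_{k+1})$ be the density of $(\xi_1,\dots,\xi_q)$ with respect to $\mu^{\otimes q}$, and define
$$\Phi_q=\prod_{j=1}^J\Big(1-\frac{q\theta_j}n\Big)^{-1/2}\exp\Big(-\frac{T_j(q)^2}{2(n-q\theta_j)}\Big).$$

\begin{lem}\label{bulk}
For every $\varepsilon>0$,
$$\lim_{J\to\infty}\limsup_{d_0\to\infty}\limsup_{n\to\infty}\sup_{A,\ q\le n-d_0}\PP(|\Phi_q/F_q-1|>\varepsilon)=0 .$$
\end{lem}

\begin{proof}
Let $y_j=\ip{B_j}y$, and split $y=y_{\le J}+y_{>J}$ accordingly. Let $\mathcal A$ be the event that, for all $k<n-d_0$ and with $d=n-k$,
$$\max\big(|y_{\le J}|,\ |\Theta^{1/2}y|,\ |\Theta_K^{1/2}\bar Y|\big)\le d^{-2/5}.$$
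By \eqref{mom} and \eqref{thK}, both $y_1$ and $|\Theta_K^{1/2}\bar Y|$ have $L^{20}$ norm $\lesssim d^{-1/2}$. A union bound over $d>d_0$ controls these two. For $j\ge2$ we have $|y_j|\le C|T_j(k)|/n$. By \eqref{var} and the Rademacher--Menshov inequality, $\E\max_kT_j(k)^2\le C\theta_jn\log^2n$. Since $\sum\theta_j^2\le C$, it follows that $\PP(\mathcal A)\to1$ as $n\to\infty$ and then $d_0\to\infty$.

Write $\Phi_{k+1}/\Phi_k=r_k(\xi_{k+1})$. With $s_j=n-k\theta_j\ge d$ and $s_j'=s_j-\theta_j$,
$$\log r_k=\sum_{j\le J}\Big[\frac12\log\frac{s_j}{s_j'}-\frac{m_j^2}{2s_j'}+\frac{s_j}{s_j'}\Big(y_jm_j-\frac{\theta_jy_j^2}2\Big)\Big].$$
Let $\rho=\sum_{j\le J}y_jm_j$, and work on $\mathcal A$ with $d_0$ large in terms of $J$. In every fixed $L^p(\mu)$ we have $\rho=O_J(d^{-2/5})$ and $\log r_k-\rho=O_J(d^{-4/5})$. Moreover $\mu(\log r_k)=-\frac12\|\rho\|_\mu^2+O_J(d^{-9/5})$. The $m_j$ have uniformly exponential tails by \eqref{mom}, so $\mu(r_k^4)\le C_J$. Taylor's formula for the exponential gives
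\begin{equation}\label{rk}
\|r_k-1-\rho\|_\mu^2+\mu(r_k<\tfrac12)+|\mu(r_k)-1|\le C_Jd^{-6/5}.
\end{equation}

To compare $r_k$ with \eqref{pk}, we write
$$\ip{m^K}{\bar Y}-\rho=\ip{m^K}{\bar Y-y}+\ip{m^K}{y_{>J}}+\ip{m^K-m}{y_{\le J}}.$$
The first term has norm $|\Theta_K^{1/2}(\bar Y-y)|$ in $L^2(\mu)$. Apply Lemma \ref{cav} to an independent Gaussian $B$ with covariance $\Theta_K$. By \eqref{thK}, this shows that the norm has mean $\lesssim d^{-3/4}$. On $\mathcal A$ it is at most $2d^{-2/5}$, so its mean square on $\mathcal A$ is $\lesssim d^{-23/20}$. The squared norm of the second term is at most $\sum_{j>J}\theta_jy_j^2$, whose mean is at most $Cn^{-1}\sum_{j>J}\theta_j^2$ by \eqref{var}. On $\mathcal A$, the squared norm of the third is at most $Cd^{-8}$.

Set $H_k=\|\sqrt{p_k}-\sqrt{r_k}\|_\mu^2$. We have $(\sqrt p-\sqrt r)^2\le\min(|p-r|,(p-r)^2/r)$. So any decomposition $p_k-r_k=e+e'$ gives
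$$H_k\le C\big(\|e\|_\mu^2+\mu(|e'|)+\mu(r_k<\tfrac12)\big).$$
Summing all these bounds over $k$, we obtain
\begin{equation}\label{hell}
\E\Big[{\bf 1}_{\mathcal A}\sum_{k<n-d_0}\big(H_k+|\mu(r_k)-1|\big)\Big]\le C\sum_{j>J}\theta_j^2+C_Jd_0^{-1/10}.
\end{equation}

We finish with the Hellinger process argument of \cite{KLS}. The variables $Z_k=\sqrt{r_k/p_k}(\xi_{k+1})-1$ satisfy
$$\E[Z_k^2\mid\mathcal F_k]\le H_k,\qquad \E[Z_k\mid\mathcal F_k]=\tfrac12(\mu(r_k)-1-H_k).$$
The partial sums in \eqref{hell} are predictable, and they tend to zero in probability in the iterated limit. Stopping before they exceed a small level shows that $\sum_{k<q}Z_k$ and $\sum_{k<q}Z_k^2$ do the same. Finally, $\Phi_q/F_q=\prod_{k<q}(1+Z_k)^2$.
\end{proof}

\subsection{The last forms}

The preceding argument cannot reach $q=n$, because the last column is determined up to sign by the others. We use instead the continuity of the law of the diagonal as a function of the spectrum. Let $\delta_r(A)$ be the distance from $A$ to the matrices $aI+F$, with $a\in\R$ and $F$ symmetric of rank at most $r$.

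\begin{lem}\label{ball}
Let $4<r\le n$, $|A|\le1$ and $\delta_r(A)\ge\delta>0$. Then, for $0<s<1$,
$$\PP\big(n|Ax-(x\T Ax)x|^2\le s\big)\le C_{r,\delta}\,s^{(r-4)/4}.$$
\end{lem}

\begin{proof}
Let $x=g/|g|$ and $t=s^{1/4}$. Fix $a\in\R$, order the squared eigenvalues of $A-aI$ decreasingly, and group them by their index modulo $r$. Each group has sum at least $\delta^2/r$. Hence
$$\PP(|(A-aI)g|\le2t)\le e^4\,\E e^{-|(A-aI)g|^2/t^2}\le C_{r,\delta}t^r.$$
Outside an event of probability $C_rt^r$, we have $t\le|g|/\sqrt n\le1/t$ and $|Ag|\le1/t$. The event in the lemma then implies $|(A-aI)g|\le t$ for some $|a|\le t^{-2}n^{-1/2}$. Take a union bound over a net of mesh $t^2n^{-1/2}$, which has at most $Ct^{-4}$ points.
\end{proof}

\begin{lem}\label{cont}
Fix $\delta>0$. Let $A,B$ be traceless symmetric $N\times N$ matrices with $|A|\le1$, $\delta_{1000}(A)\ge\delta$ and $|B|\le N^{-9/10}$. Let $O$ be Haar orthogonal. Then the total variation distance between the diagonals of $O\T AO$ and $O\T(A+B)O$ tends to zero as $N\to\infty$, uniformly in $A$ and $B$.
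\end{lem}

\begin{proof}
Put $X^t=NO\T(A+tB)O$ for $0\le t\le1$, and $Z=NO\T BO$. Let $z$ be the diagonal of $Z$. Let $\Omega_{ij}$, $i<j$, be the derivative along rotations of the columns $i,j$ of $O$, and let $\nabla=(\Omega_{ij})$. Dropping the index $t$, we have $\Omega_{ij}X_{ii}=2X_{ij}=-\Omega_{ij}X_{jj}$. On vectors of sum zero, consider the weighted graph Laplacian
$$(\mathsf Lu)_i=\sum_jX_{ij}^2(u_i-u_j),$$
and let $\lambda$ be its least eigenvalue. If $\mathsf Lu=z$, then the vector field
$$w=\sum_{i<j}w_{ij}\Omega_{ij},\qquad w_{ij}=\tfrac12X_{ij}(u_i-u_j),$$
moves the diagonal of $X^t$ with velocity $z$, exactly as $\partial_t$ does. It has the form of Brockett's double bracket field \cite{Br}.

Let $M=N^{1/100}$. We claim that at $t=0$, with probability $1-o(1)$,
\begin{equation}\label{good}
\max|X_{ij}|\le M,\qquad \max|Z_{ij}|\le M|B|,\qquad\lambda\ge N/M.
\end{equation}
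The first two bounds follow from \eqref{mom} and \eqref{circle}. For the third, note that the off-diagonal part of each row of $X$ has a uniformly distributed direction. By Lemma \ref{ball}, for any fixed $C_1$ and with probability $1-o(1)$, all these parts have squared length at least $C_1N/M$. With probability $1-o(1)$, each row then has at least $0.9N$ off-diagonal entries with $X_{ij}^2\ge cC_1/M$. Any two indices are thus joined by at least $N/2$ paths of two such edges. Averaging $(u_i-u_l)^2\le2(u_i-u_j)^2+2(u_j-u_l)^2$ over these paths gives $\lambda\ge cC_1N/M$, and we take $C_1$ large.

The operator $\Omega_{kl}$ changes only the rows and columns $k,l$ of $X$. So if $\max|X_{ij}|\le3M$, then for every vector $v$
\begin{equation}\label{dL}
\sum_{k<l}|(\Omega_{kl}\mathsf L)v|^2\le CM^4\sum_{k<l}\big(N^2v_k^2+N^2v_l^2+N|v|^2\big)\le CM^4N^3|v|^2 .
\end{equation}
In particular $|\nabla\lambda|^2\le CM^4N^3$ almost everywhere on this set. Let $\chi$ be a product of Lipschitz cutoffs of the three quantities in \eqref{good}, taken at $t=0$. We arrange that $\chi=1$ on \eqref{good}, that $\chi=0$ unless \eqref{good} holds with $2M$, and that $|\nabla\chi|^2\le CNM^6$. On the support of $\chi$, the bounds \eqref{good} hold with $3M$ for all $t$, since $\mathsf L$ changes in norm by at most $CNM^2|B|$. There we have
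$$|u|^2\le CM^4|B|^2/N,\qquad |w|^2=\tfrac14\ip uz\le CM^3|B|^2,\qquad |\nabla z|^2\le CN^2M^2|B|^2.$$
From $\mathsf L\nabla u=\nabla z-(\nabla\mathsf L)u$ and \eqref{dL} we get $|\nabla u|^2\le CM^{10}|B|^2$. Hence
$$|\nabla w|^2\le CNM^2\big(|\nabla u|^2+N|u|^2\big)\le CNM^{12}|B|^2.$$

Every Lipschitz field $v=\sum v_{ij}\Omega_{ij}$ satisfies
$$\E(\operatorname{div}v)^2\le C\,\E(|\nabla v|^2+N|v|^2).$$
Indeed, two integrations by parts exchange the two derivatives, and the commutator term is at most $C\sqrt N|v||\nabla v|$. For smooth $F$ with $|F|\le1$ we conclude that
$$\big|\partial_t\E[\chi F(\operatorname{diag}X^t)]\big|=\big|\E[F(\operatorname{diag}X^t)\operatorname{div}(\chi w)]\big|\le C\sqrt NM^6|B|\to0 .$$
Since $\E\chi\to1$, the lemma follows.
\end{proof}

Fix $d\ge2$ and call $d$ of the coordinates \emph{hidden}. A \emph{resampling} is a Markov kernel which redraws the hidden coordinates from a law depending only on their sum, while preserving that sum and all other coordinates. Let $\mathcal K$ be the resampling from $\mu^{\otimes d}$ conditioned on the sum.

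\begin{lem}\label{last}
For fixed $d$, we have $\sup_A\tv{P_n-P_n\mathcal K}\to0$.
\end{lem}

\begin{proof}
By exchangeability, let the hidden vector be $\eta=(\xi_1,\dots,\xi_d)$. For any resampling $\mathcal K'$, the distance $\tv{P_n\mathcal K'-P_n\mathcal K}$ can be computed on the law of $\eta$ alone. Since $\mathcal K$ preserves $\mu^{\otimes d}$, the triangle inequality gives
$$\tv{P_n-P_n\mathcal K}\le2\tv{P_n-P_n\mathcal K'}+2\tv{\mathcal L(\eta)-\mu^{\otimes d}}.$$
The last term tends to zero by \eqref{pk}, \eqref{mom} and \eqref{thK}. So it suffices to find some resampling which nearly preserves $P_n$. Take any sequence $A_n$ and put $r=1000+2d$. After passing to a subsequence, one of two cases holds.

\emph{Case 1: $\delta_r(A_n)\ge\delta>0$.} Let $A'$ be the lower right block of $\Gamma_n\T A\Gamma_n$ of size $N=n-d$. Then $\delta_{1000}(A')\ge\delta$, since deleting $d$ rows and columns is a change of rank at most $2d$. Let $a'$ be the vector of ordered eigenvalues of $A'$, a function of $\gamma_1,\dots,\gamma_d$. Let $a''$ be an independent copy. We claim that
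\begin{equation}\label{fluct}
\E|a'-a''|^2\le Cd/n^2.
\end{equation}
By continuity in $A$, we may assume for this that $A'$ almost surely has simple eigenvalues, with unit eigenvectors $v_k$. Only the rotations $\Omega_{ij}$ with $i\le d<j$ change $a'$. For these, $\Omega_{ij}a_k'=\pm2v_k(j)\ip{v_k}{b_i}$, where $b_i=(\gamma_l\T A\gamma_i)_{l>d}$. Hence $\E|\nabla a'|^2=4\sum_{i\le d}\E|b_i|^2\le4d/n$. The Poincar\'e inequality $\operatorname{Var}F\le Cn^{-1}\E|\nabla F|^2$ on $SO(n)$ now gives \eqref{fluct}.

Let $\zeta$ be the vector $(\xi_{d+1},\dots,\xi_n)$ with its average subtracted. Given $\gamma_1,\dots,\gamma_d$, it is $\kappa_n$ times the diagonal of a Haar conjugate of the traceless part of $\operatorname{diag}(a')$. By \eqref{fluct} and Lemma \ref{cont}, the law of $(\eta,\zeta)$ is within $o(1)$ of the product of its marginals. That product is preserved when $\eta$ is redrawn from its own law given its sum. Since $\zeta$ and this sum determine $\xi_{d+1},\dots,\xi_n$, we have found the required $\mathcal K'$.

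\emph{Case 2: $\delta_r(A_n)\to0$.} Now $A_n$ is within $o(1)$ of the traceless part of a bounded matrix of rank at most $r$. Along a further subsequence, the eigenvalues of the latter converge. So there is an invertible diagonal matrix $D$, of some size $1\le\varrho\le r$, with the following property. For every fixed $N$, the upper left $N\times N$ block of $\kappa_n\Gamma_n\T A\Gamma_n$ converges in law to
$$X=(g_i\T Dg_j-\delta_{ij}\tr D)_{i,j\le N},$$
where the $g_i$ are independent standard Gaussian vectors in $\R^\varrho$. Let $\mathcal K'$ be the resampling from the law of $(X_{11},\dots,X_{dd})$ given its sum.

Take $N>d+\varrho$. Let $\pi_\Lambda$ be the law of the first $N-1$ diagonal entries of $O\T\Lambda O$, with $O$ Haar. If $\Lambda$ is nonscalar, all off-diagonal entries are almost surely nonzero, so the map from $O$ to these $N-1$ entries is a submersion almost everywhere. A local change of variables and Scheff\'e's lemma show that $\Lambda\mapsto\pi_\Lambda$ is continuous in total variation at such $\Lambda$. Conditioning on $\gamma_{N+1},\dots,\gamma_n$, we obtain
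\begin{equation}\label{lim}
\limsup_n\tv{P_n-P_n\mathcal K'}\le\E\tv{\pi_\Lambda-\pi_\Lambda\mathcal K'},
\end{equation}
where $\Lambda$ is the spectrum of $X$.

The spectrum $\Lambda$ is a function of $\sum_{i\le N}g_ig_i\T$. Hence it is a function of $\tr X$ and $S=\Pi\sum_{i\le N}g_ig_i\T$, where $\Pi$ projects symmetric matrices onto $D^\perp$. As $\mathcal K'$ preserves $\tr X$, the right side of \eqref{lim} tends to zero as $N\to\infty$, provided that $(S,(X_{ii})_{i>d})$ becomes independent of $(g_i)_{i\le d}$ in total variation. For this it suffices that, given $(X_{ii})_{i>d}$, the law of $\Pi\sum_{i>d}g_ig_i\T$ becomes invariant under each fixed translation of $D^\perp$. There is nothing to prove if $\varrho=1$.

Otherwise, consider a group of $\varrho+1$ vectors in general position. At such a point the map $(g_i)\mapsto((g_i\T Dg_i),\Pi\sum g_ig_i\T)$ is a submersion. Indeed, a linear relation among the differentials reads $Ug_i=\alpha_iDg_i$ with $U\perp D$. It forces $D^{-1}U$ to be scalar, so $U=0$ and all $\alpha_i=0$. Thus each group contributes a conditionally absolutely continuous summand. The convolution of two such laws dominates a positive multiple of the uniform law on some ball. The groups are independent and identically distributed, so a positive proportion of the pairs admit the same multiple and the same radius. The conditional sum therefore contains a number of independent uniform summands which tends to infinity in probability. This gives the required invariance.
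\end{proof}

\subsection{The final statement}

\begin{lem}\label{lclt}
Let $\varphi$ be the standard normal density. As $N\to\infty$, we have $\sup_s|\sqrt Nf^{*N}(s\sqrt N)-\varphi(s)|\to0$, uniformly in $n$ and $A$. For fixed $J$, the vector $(T_j(n)/\sqrt n)_{2\le j\le J}$ under $Q_n$ is asymptotically $N(0,\operatorname{diag}(\theta_j))$, uniformly in $A$.
\end{lem}

\begin{proof}
Fix real numbers $t_j$, and put $g=\sum_{j=2}^Jt_jm_j$ and $\phi(u)=\E e^{iu\xi+ig(\xi)/\sqrt N}$. By Lemma \ref{reg}, $f$ is within $Cs^c$ in $L^1$ of a density bounded by $1/s$, for every $s>0$. So $f$ is bounded in $L^p$ for some $p\in(1,2)$, and by the Hausdorff--Young inequality $\phi$ is bounded in $L^{p/(p-1)}$. Since $f$ is also tight, for every $\delta>0$ we have $\sup_{|u|>\delta}|\phi(u)|\le1-c_\delta$ when $N$ is large. The variables $\xi$ and $g(\xi)$ are centered and uncorrelated, with bounded third moments. A Taylor expansion on $|u|\le\delta$ now gives, uniformly in $s$,
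$$\frac{\sqrt N}{2\pi}\int e^{-ius\sqrt N}\phi(u)^Ndu=\varphi(s)\,e^{-\sum t_j^2\theta_j/2}+o(1).$$
The choice $g=0$ gives the first assertion. For $N=n$ and $s=0$, the left side equals $\sqrt nf^{*n}(0)\,\E_{Q_n}e^{i\sum t_jT_j(n)/\sqrt n}$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bounds \eqref{theta} were proved in Lemma \ref{spec}. Let $q=n-d$, hide the last $d$ coordinates, and let $P_{n,q},Q_{n,q}$ be the marginals on the first $q$. Write
$$\Phi_q=\sqrt{n/d}\,e^{-T_1(q)^2/2d}\,L',$$
so that $L'$ is the product of the factors with $j\ge2$.

By \eqref{theta}, both $L'$ and $L_J$ are bounded by $C_J$. Under $Q_n$ the hidden coordinates have a bounded density with respect to $\mu^{\otimes d}$, so $(T_j(n)-T_j(q))/\sqrt n\to0$ in probability. Together with Lemma \ref{lclt}, this gives for fixed $d$ and $J$
\begin{equation}\label{mass}
\E_{Q_n}|L'-L_J|\to0,\qquad \E_{Q_n}L_J\to1 .
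\end{equation}

The density of $Q_{n,q}$ with respect to $\mu^{\otimes q}$ is $f^{*d}(-T_1(q))/f^{*n}(0)$, and $T_1(q)/\sqrt d$ is tight under $P_n$. Let $n\to\infty$, then $d\to\infty$, then $J\to\infty$. By Lemmas \ref{lclt} and \ref{bulk}, the ratio of the densities of $L'Q_{n,q}$ and $P_{n,q}$ tends to one in $P_n$-probability. The mass of $L'Q_{n,q}$ tends to one by \eqref{mass}. Hence $\tv{P_{n,q}-L'Q_{n,q}}\to0$ in this iterated limit, uniformly in $A$.

The measures $P_n\mathcal K$ and $L'Q_n$ arise from these two marginals by drawing the hidden coordinates with the same kernel. Therefore
$$\tv{P_n-L_JQ_n}\le\tv{P_n-P_n\mathcal K}+\tv{P_{n,q}-L'Q_{n,q}}+\E_{Q_n}|L'-L_J|.$$
Lemma \ref{last} and \eqref{mass} complete the proof.
\end{proof}

\section{Proof of Theorem \ref{cor}}

\subsection{Contiguity and comparison with $Q_n$}

Since $L_J\le C_J$, Theorem \ref{main} shows that $Q_n(E_n)\to0$ implies $P_n(E_n)\to0$. For the converse, Lemma \ref{lclt} shows that under $Q_n$ the variable $\log L_J$ is asymptotically distributed as
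$$-\frac12\sum_{j=2}^J\Big(\log(1-\theta_j)+\frac{\theta_jg_j^2}{1-\theta_j}\Big),$$
with independent standard normal $g_j$. By \eqref{theta}, the second moment of this sum is bounded independently of $J$. We have
$$Q_n(E_n)\le Q_n(L_J<u)+u^{-1}\big(P_n(E_n)+\tv{P_n-L_JQ_n}\big).$$
Letting $n\to\infty$, then $J\to\infty$, then $u\to0$ proves (i).

If $\theta_2\to0$, then $L_J\to1$ in $L^1(Q_n)$ for each $J$, so $\tv{P_n-Q_n}\to0$. If $\theta_2\to\theta>0$ along a subsequence, then $T_2(n)/\sqrt n$ has the limit law $N(0,\theta)$ under $Q_n$ and $N(0,\theta(1-\theta))$ under $P_n$. So for (ii) we must show that $\theta_2\to0$ if and only if $\Delta\to0$, where $\Delta=\tr A^4-\alpha^2$ and $\alpha=\tr A^3$.

The matrix $B=A^2-\alpha A-I/n$ lies in $\mathcal H$, is orthogonal to $A$, and has $|B|^2=\Delta-1/n$. Moreover,
$$\frac{8\kappa_n^3|B|^2}{n(n+2)(n+4)}=\E[h_B\xi^2]\le\sqrt{\theta_2}\,|B|\,\|\xi\|_4^2 .$$
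Thus $\theta_2\ge c(\Delta-1/n)$.

Conversely, let $\Delta\to0$. Take $A=\operatorname{diag}(a_k)$ and $B=B_2$. In $L^2$, the pair $(\xi,h_B)$ is within $o(1)$ of $(g\T Ag,g\T Bg)/\sqrt2$, with $g$ Gaussian. Using $\tr B=\tr AB=0$ and $\sum a_k^2(a_k-\alpha)^2=\Delta$, we get
$$\big|\E[g\T Bg\,e^{ivg\T Ag}]\big|\le\Big|\sum_kB_{kk}\Big(\frac{2iva_k}{1-2iva_k}-\frac{2iva_k}{1-2iv\alpha}\Big)\Big|\le4v^2\sqrt\Delta .$$
So in every subsequential limit of $(\xi,h_B)$, the second variable has conditional mean zero given the first. The first has no atoms, by Lemma \ref{reg}. Hence $\ip B{\Theta_KB}\to0$ for each fixed $K$, and \eqref{thK} gives $\theta_2\to0$.

\subsection{Gaussian approximation}

We have $\E\xi^3=(2\sqrt2+o(1))\tr A^3$ and $\E\xi^4=3+12\tr A^4+O(1/n)$. The statistics $n^{-1/2}\sum\xi_i^3$ and $n^{-1/2}\sum(\xi_i^4-3)$ have bounded variances under $P_n$, by \eqref{var}. Under $G_n$ they have bounded variances and means $o(1)$. If $\tv{P_n-G_n}\to0$, their means under $P_n$ must also tend to zero. This proves the necessity in (iii).

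Now suppose that $\epsilon=|\tr A^3|+\tr A^4=o(n^{-1/2})$, and note that $\epsilon\ge1/n$. We use a Stein kernel and integration by parts, in the manner of \cite{NP}. Let $\partial F=\ip{\nabla\xi}{\nabla F}/2n$, where $\nabla$ is now the gradient on the sphere. For $B\in\mathcal H$ commuting with $A$, and smooth $G$,
\begin{equation}\label{ibp}
\E[h_BG(\xi)]=\E[\partial h_B\,G'(\xi)],\qquad \partial h_B=\tfrac{n+2}n\tr AB+\tfrac{n+2}{\kappa_n}h_{AB}-\tfrac2n\xi h_B .
\end{equation}
Put $\sigma=\partial\xi=(n+2)|Ax-(x\T Ax)x|^2$ and $\tau(\xi)=\E[\sigma\mid\xi]$. Expand $\sigma$ by \eqref{ibp}, and then apply \eqref{ibp} to the traceless parts of $A^2$ and $A^3$. Since $|A^4|\le\tr A^4$, this gives
$$\E[(\sigma-1)G(\xi)]=\sum_{j=0}^2\E[R_jG^{(j)}(\xi)],$$
where $R_j$, $\partial R_j$ and $\partial^2R_j$ are $O(\epsilon)$ in every fixed $L^p$.

The operator norm of $A$ tends to zero, so $\delta_r(A)\to1$ for every $r$. By Lemma \ref{ball}, $1/\sigma$ is eventually bounded in every fixed $L^p$. We may therefore remove the derivatives from $G$ by means of
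$$\E[RG'(\xi)]=\E\big[G(\xi)\big(\xi R/\sigma-\partial(R/\sigma)\big)\big].$$
It follows that $\|\tau(\xi)-1\|_4\le C\epsilon$.

By \eqref{ibp} with $B=A$, the function $\tau f$ is a probability density with derivative $-tf$. Its Fisher information relative to $\varphi$ is
$$\int\Big(\frac{d}{dt}\log\frac{\tau f}\varphi\Big)^2\tau f\,dt=\E\frac{\xi^2(\tau(\xi)-1)^2}{\tau(\xi)}\le C\epsilon^2.$$
By the logarithmic Sobolev inequality, the Hellinger distance from $\tau f$ to $\varphi$ is $O(\epsilon)$. So is the Hellinger distance from $\tau f$ to $f$. Since $n\epsilon^2\to0$, we get $\tv{\mu^{\otimes n}-N(0,I_n)}\to0$.

To pass to the conditioned laws, let $q=\lfloor n/2\rfloor$. By Lemma \ref{lclt}, the density of $Q_{n,q}$ with respect to $\mu^{\otimes q}$ is bounded and uniformly close to its Gaussian analogue. So the first $q$ coordinates of $Q_n$ and $G_n$ are at distance $o(1)$. The other coordinates are drawn from $\mu^{\otimes(n-q)}$ or from $N(0,I_{n-q})$, given their sum. These two kernels are at distance $o(1)$ on average over a sum with law $N(0,n-q)$. Under $G_n$ the sum has a bounded density with respect to that law. Thus $\tv{Q_n-G_n}\to0$, and (ii) completes the proof of (iii).

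\subsection{Independence}

If $q=o(n)$, then \eqref{var} gives $\Phi_q\to1$ in probability for each $J$. By Lemma \ref{bulk}, $F_q\to1$ in $P_n$-probability, which implies convergence in total variation. For the converse we may pass to a subsequence and to a marginal, and assume that $q/n\to\beta\in(0,1)$. The variance of $T_1(q)/\sqrt q$ is one under $\mu^{\otimes q}$, and it is $(n-q)/(n-1)\to1-\beta$ under $P_n$. Its fourth moment is bounded under both laws by \eqref{mom}. So the distance does not tend to zero. This proves (iv), and with it Theorem \ref{cor}. \qed

\begin{rmk}
Let $A$ be the normalization of a projection of rank $p$, with $1\le p<n$. The $\xi_i$ are then the standardized squared column lengths of the $p\times n$ block of $\Gamma_n$. Here $\Delta=1/n$ and $\sqrt n\tr A^3=(n-2p)/\sqrt{p(n-p)}$. So $Q_n$ approximates $P_n$ for every $p$, whereas $G_n$ does so if and only if $p/n\to1/2$. In contrast, $A=\operatorname{diag}(1,-1,0,\dots,0)/\sqrt2$ has $\Delta=1/2$, and the weight $L_J$ cannot be dropped.
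\end{rmk}

\begin{rmk}
Theorem \ref{main} gives no rate of convergence, since Case 2 of Lemma \ref{last} uses compactness. We have treated one observable and the orthogonal group only.
\end{rmk}

\end{document}
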